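# Limits of replication in nonparametric quantile regression for time series with crossing response curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far replicated observations can improve the nonparametric prediction of conditional quantiles. At each of $n$ time points, $k$ unlabelled responses are obtained by evaluating independent random curves at a common covariate. The curves lie in a Hölder ball of order $\beta>1$ and may cross. The covariate is a stationary process in $[0,1]^d$ with a bounded one-step conditional density. The loss is the absolute error at the next covariate value, integrated over the quantile levels.

With unlimited replication, we prove that the minimax rate in probability is $n^{-\beta/d}+n^{-1/d-1/2+1/(2\beta)}$, up to a logarithmic factor when $\beta=d/2$. For a scalar, short-range dependent covariate with density bounded away from zero, the rate for every $k$ is $(nk)^{-\beta/(2\beta+1)}+n^{-3/2+1/(2\beta)}$. For a scalar covariate we also consider methods that, like that of Deb and Jana, predict each quantile from the sample quantiles of that level alone. Their worst-case error is at least of order $n^{-1/2}k^{-1/4}+n^{-1}$, even when all the curves are straight lines.

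## 1 Introduction

Many environmental records contain several responses for each value of a covariate. All storms in a season share the climate indices of that season, and all pollution readings on a day share the weather of that day. The interest is usually in the quantiles of the response. Often the record does not say which site produced which reading.

Linear quantile regression (Koenker and Bassett, 1978) applies to such data, and Jana and Sengupta (2019) showed that replication can make it more efficient. Deb and Jana (2021) removed the linearity assumption and allowed the covariate to be a time series. They compute one sample quantile at each time point and smooth these against the covariate. Their theory lets the number of replicates grow, but their rate of convergence does not involve it. We ask how much accuracy replication can deliver, and whether any treatment of a single series of sample quantiles can deliver all of it.

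We answer both questions for a population in which each unit responds smoothly to the covariate. Units may overtake one another, as when a change of wind makes a different station the most polluted one. Such nonseparable models without monotonicity are familiar in econometrics (Hoderlein and Mammen, 2007). The class contains all bounded models whose quantile curves are uniformly smooth. It is strictly larger, because crossings put corners into quantile curves. Our new lower bounds use crossings, and are not claimed for the smaller class.

As an illustration, take a scalar covariate and curves with four bounded derivatives. Under the assumptions of Section 2, the best error with unlimited replication is of exact order $n^{-11/8}$. Among methods that treat each level separately it is of exact order $n^{-1}$. These methods are already suboptimal when $k$ grows faster than $n^{2/7}$.

Two lines of work are closest to ours. In the first, smoothness is imposed on the object being estimated. Cai and Yuan (2011) showed that a mean curve observed on a common grid has an interpolation error which replication cannot remove. Schmidt-Hieber and Zamolodtchikov (2024) obtained minimax rates for quantile error integrated over levels, without replicates, when the conditional distribution function is smooth in the covariate.

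The second line reconstructs a moving population from snapshots. Chen et al. (2018) and Benamou et al. (2019) interpolate distributions by laws on smooth paths. Chewi et al. (2021) prove second-order accuracy for Gaussian marginals whose optimal transport paths have bounded acceleration. On the real line such paths do not cross. Yao et al. (2025) give rates in both the number and the size of the snapshots for smoothed marginals of diffusion-like processes. Kim (2026) studies minimax forecasting in time from tracked, unlabelled and independent samples. To our knowledge, the exponent $1/d+1/2-1/(2\beta)$ and the gap between joint and single-level prediction do not appear in this literature.

Section 2 gives the model, the theorems and the construction of the forecast. Section 3 contains some closing remarks. All proofs are in Section 4.

## 2 Methodology

### 2.1 Notations and existing results

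We write $\|\cdot\|$ for the $L^1(\mathbb R)$ norm and $\mathbb I$ for an indicator. The symbol $|\cdot|$ denotes the Euclidean norm, the length of an interval or the size of a finite set.

Fix $\beta>1$ and put $r=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by one, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant one. The model is

$$Y_{tj}=m_{tj}(X_t),\qquad t\ge1,\quad 1\le j\le k. \tag{2.1}$$

The curves $m_{tj}$ are iid with an unknown law $\Pi$ on $\mathcal H$, and are independent of the covariate process. The conditional distribution function is $F(y\mid x)=\Pi\{m:m(x)\le y\}$, and its $\tau$-quantile is $q(\tau\mid x)$.

Let $\hat F_t$ be the empirical distribution function at time $t$, and let $Q_t^{(\tau)}$ be the $\lceil k\tau\rceil$th smallest response. We allow $k=\infty$, meaning that $\hat F_t=F(\cdot\mid X_t)$ and $Q_t^{(\tau)}=q(\tau\mid X_t)$.

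A *forecast* $\hat q(\tau)$ is a measurable function of $\tau$, $X_1,\dots,X_{n+1}$ and $\hat F_1,\dots,\hat F_n$. Its loss is

$$\ell(\hat q)=\int_0^1|\hat q(\tau)-q(\tau\mid X_{n+1})|\,d\tau .$$

Fix $\eta\in(0,1/10]$. For a given covariate process, the minimax error in probability is

$$\mathcal R(n,k)=\inf\Big\{z>0:\ \sup_\Pi P\{\ell(\hat q)>z\}\le\eta\ \text{ for some forecast }\hat q\Big\}.$$

A forecast is *levelwise* if, for each $\tau$, the value $\hat q(\tau)$ depends on the responses only through $Q_1^{(\tau)},\dots,Q_n^{(\tau)}$. Restricting the definition to levelwise forecasts gives $\mathcal R^{\rm lev}(n,k)$.

Deb and Jana (2021) work with the regression $Q_t^{(\tau)}=\mu(X_t)+\sigma(X_t)e_t$, where $\mu$ has four bounded derivatives and $\sigma$ is fixed. They obtain a normal limit at rate $(nb_n)^{-1/2}$ for a kernel estimator with bandwidth $b_n$. That estimator and its jackknife correction are levelwise. So is every other smoother or bias correction applied to the same series, however it is tuned on that series.

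### 2.2 Main assumptions and results

**Assumption 1.** The process $(X_t)$ takes values in $[0,1]^d$ and is strictly stationary.

**Assumption 2.** For each $t$, the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ has a density bounded by $M$.

**Assumption 3.** The covariate is scalar, and for every interval $I\subset[0,1]$ and every $n$,

$$P(X_1\in I)\ge |I|/M,\qquad \operatorname{Var}\sum_{t=1}^n\mathbb I\{X_t\in I\}\le Mn|I|.$$

The variance bound holds for causal processes with a bounded one-step conditional density and summable predictive dependence measures (Wu, 2005). This is the short-range dependence condition used by Deb and Jana. We verify the implication at the end of Section 4.

Throughout, $c$ and $C$ are positive constants that depend only on $\beta,d,M,\eta$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. The theorems hold for all $n\ge1$ and $1\le k\le\infty$.

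Our first result identifies the error that no amount of replication removes.

**Theorem 2.1.** *Let*

$$\rho_n=n^{-\beta/d}+n^{-\frac1d-\frac12+\frac1{2\beta}} .$$

*Put $\bar\rho_n=\rho_n$ if $\beta\ne d/2$, and $\bar\rho_n=\rho_n\log(2n)$ if $\beta=d/2$.*

*(a) Under Assumption 1, $\mathcal R(n,k)\le C(\bar\rho_n+k^{-1/2})$.*

*(b) Under Assumptions 1 and 2, $\mathcal R(n,k)\ge c\rho_n$.*

The first term of $\rho_n$ is the usual error for interpolating a single curve. The second term is the larger one exactly when $\beta>d/2$. In that range a population of unlabelled curves is polynomially harder to predict than one curve. Each increase in $\beta$ still improves the exponent, although the quantile curves may be no better than Lipschitz.

Part (a) requires no mixing condition. With $k=\infty$, it also covers a fixed network of stations that all report at every time without labels. One takes $\Pi$ uniform on their curves, and the bound does not depend on the number of stations.

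For a scalar covariate we determine the whole dependence on $k$.

**Theorem 2.2.** *Let $d=1$. Under Assumptions 1–3,*

$$\mathcal R(n,k)\asymp (nk)^{-\frac{\beta}{2\beta+1}}+n^{-\frac32+\frac1{2\beta}} .$$

The first term is the rate of Stone (1982) for $nk$ observations with distinct covariates. Until the second term takes over, a replicate is therefore as valuable, up to constants, as an observation at a new time point. Levelwise forecasts cannot collect this value in full.

**Theorem 2.3.** *Let $d=1$. Under Assumptions 1 and 2,*

$$\mathcal R^{\rm lev}(n,k)\ge c\,\big(n^{-1/2}k^{-1/4}+n^{-1}\big).$$

*The bound remains true if $\Pi$ is known to be supported on straight lines with slopes $0$ and $-1/8$. For $k\ge n^2$ we have $\mathcal R^{\rm lev}(n,k)\asymp n^{-1}$.*

Comparing the exponents gives the following.

**Corollary 2.1.** *Let $d=1$, let Assumptions 1–3 hold, and let $n\to\infty$ with $k=k_n$.*

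*(a) $\mathcal R(n,k)/\mathcal R(n,\infty)$ stays bounded if and only if $k/n^{(4\beta^2+\beta-1)/(2\beta^2)}$ is bounded away from zero.*

*(b) If $k/n^{2/(2\beta-1)}\to\infty$, then $\mathcal R^{\rm lev}(n,k)/\mathcal R(n,k)\to\infty$.*

For $\beta=4$ the orders are as follows.

| Replicates | Best forecast | Best levelwise forecast |
|---|---|---|
| $k=n$ | $n^{-8/9}$ | at least $n^{-3/4}$ |
| $k=n^2$ | $n^{-4/3}$ | $n^{-1}$ |
| $k\ge n^{67/32}$ | $n^{-11/8}$ | $n^{-1}$ |

### 2.3 Implementation

The forecast starts from the distribution observed at a nearby covariate value, which leaves an error of order $\delta\asymp n^{-1/d}$. This error is a mixture over $\mathcal H$, and the entropy of $\mathcal H$ at resolution $\delta$ is only of order $n^{1/\beta}$. The error can therefore be learned from earlier errors, to relative accuracy $(n^{1/\beta}/n)^{1/2}$. This explains the second term of $\rho_n$.

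For the learning step we use chained exponential weights with a linearized loss, an idea of Gaillard and Gerchinovitz (2015). Averaging over starting times is the online-to-batch device (Cesa-Bianchi et al., 2004), in the form used for stationary sequences by Han et al. (2021). Choosing a bandwidth for each response scale is a standard multiscale idea; compare Neumann and von Sachs (1997).

Let $\varphi$ be an infinitely differentiable probability density supported in $[-1,1]$. Put $s_l=2^{-l}$, and let $S_l$ be convolution in $y$ with $s_l^{-1}\varphi(\cdot/s_l)$. The operator $B$ below is either $\mathrm{Id}$ or $\mathrm{Id}-S_L$ for some $L$. In both cases $\|Bf\|\le2\|f\|$.

**Step 1: matching.** Put

$$T=\lceil n/2\rceil,\qquad \delta^{-1}=\max\{1,\lfloor(\eta T/3)^{1/d}\rfloor\}.$$

Partition $[0,1]^d$ into cubes of side $\delta$. Call a time $t>T$ *matched* if one of $X_{t-T},\dots,X_{t-1}$ lies in the same cube as $X_t$. In that case let $t'$ be the latest such time, and define

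$$\Phi_t(m)=B\big(\mathbb I\{m(X_t)\le\cdot\}-\mathbb I\{m(X_{t'})\le\cdot\}\big),\qquad Z_t=B(\hat F_t-\hat F_{t'}).$$

For unmatched $t$, set both to zero. Then

$$\|\Phi_t(m)\|\le2d\delta,\qquad \|\Phi_t(m)-\Phi_t(m')\|\le4\|m-m'\|_\infty . \tag{2.2}$$

**Step 2: learning the correction.** Put $\delta_i=2^{-i}\delta$, and let $i_n$ be the first $i\ge0$ with $\delta_i\le n^{-\beta/d}$. Choose $\delta_i$-nets $\mathcal N_i\subset\mathcal H$ in the supremum norm with

$$\log|\mathcal N_i|\le C\delta_i^{-d/\beta}. \tag{2.3}$$

Such nets exist by Theorem 2.7.1 of van der Vaart and Wellner (1996).

Let $E_0=\mathcal N_0$. For $i\ge1$, let $E_i$ consist of the pairs $e=(m,m')\in\mathcal N_i\times\mathcal N_{i-1}$ with $\|m-m'\|_\infty\le3\delta_i$, and write $\Phi_t(e)=\Phi_t(m)-\Phi_t(m')$. By (2.2), $\|\Phi_t(e)\|\le12d\delta_i$ for all $e\in E_i$ and $i\ge0$.

A *run* started at $t_0>T$ computes, for $t=t_0,\dots,t_0+T-1$,

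$$\hat Z_t=\sum_{i=0}^{i_n}\sum_{e\in E_i}p_{t,i}(e)\Phi_t(e),\qquad 
p_{t,i}(e)\propto\exp\Big\{-\frac{\sqrt{2\log|E_i|}}{12d\delta_i\sqrt T}\sum_{t_0\le s<t}\lambda_s(\Phi_s(e))\Big\}.$$

Here each $p_{t,i}$ is a probability vector, and $\lambda_s(f)=\int f\,\operatorname{sgn}(\hat Z_s-Z_s)\,dy$. Note that $\hat Z_t$ does not use the responses at time $t$.

Let $\bar Z$ be the average of $\hat Z_{n+1}$ over the $T$ runs started at $n+2-T,\dots,n+1$. When $n+1$ is matched, we estimate $BF(\cdot\mid X_{n+1})$ by

$$G_B=B\hat F_{(n+1)'}+\bar Z .$$

For Theorem 2.1 we take $G=G_{\rm Id}$ and go to Step 4.

**Step 3: reducing the sampling noise.** This step is used only for Theorem 2.2. Put $b=(nk)^{-1/(2\beta+1)}$, and let $A\ge1$ be a constant chosen in the proof. If $nb\le A$, keep $G=G_{\rm Id}$. Otherwise choose $L$ with $1/(nb)\le s_L<2/(nb)$, take $B=\mathrm{Id}-S_L$, and set

$$\gamma=\frac1{4\beta+2},\qquad p=\lceil2\beta\rceil,\qquad h_l=bs_l^{1-\gamma}\quad(0\le l\le L).$$

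For $x=X_{n+1}$, take the leftmost interval of length $h_l$ in $[0,1]$ that contains $x$. Divide it into $2p$ equal pieces and keep every second piece. Suppose each kept piece contains at least $N_l=\lceil nh_l/(4pM)\rceil$ of $X_1,\dots,X_n$. Form $N_l$ disjoint $p$-tuples, each having one point in every kept piece, and average their Lagrange interpolation weights at $x$.

The nodes of a tuple are at least $h_l/(2p)$ apart, so its weights are bounded by $(2p)^{p-1}$. The averaged weights $w_{tl}$ vanish when $|X_t-x|>h_l$, reproduce polynomials of degree below $p$, and satisfy

$$\sum_t|w_{tl}|\le C,\qquad\sum_tw_{tl}^2\le\frac C{nh_l}. \tag{2.4}$$

With $\Delta_0=S_0$ and $\Delta_l=S_l-S_{l-1}$, define

$$G=G_B+\sum_{l=0}^L\sum_{t=1}^nw_{tl}\,\Delta_l\hat F_t .$$

**Step 4: inversion.** The forecast is

$$\hat q(\tau)=-1+\int_{-1}^1\mathbb I\{G(y)<\tau\}\,dy .$$

If $n+1$ is unmatched, or some required weights cannot be formed, set $\hat q=0$. The same formula with $F(\cdot\mid X_{n+1})$ in place of $G$ gives the true quantile. Fubini's theorem therefore yields

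$$\ell(\hat q)\le\|G-F(\cdot\mid X_{n+1})\|. \tag{2.5}$$

## 3 Concluding remarks

In model (2.1), replication improves quantile prediction polynomially until it reaches a floor set by the number of time points. For a scalar covariate, reaching that floor requires the use of other quantile levels. The units found at level $\tau$ for one covariate value are found at different levels for other values, and a levelwise method discards what was observed about them there.

The way in which the covariates are sampled also matters. Apply Lemma 4.1 below with $\omega=n$ and $u(x)=\pm\frac12\sin(\pi nx)$. The two resulting populations agree at every grid point $t/n$, while their quantile functions at $x$ are at least $c|\sin\pi nx|/n$ apart. A regular grid thus cannot give an error below order $1/n$ at an independent uniform test point.

Several questions remain. We have not closed the logarithmic gap at $\beta=d/2$, or found the exact levelwise rate for $k<n^2$. Our forecast requires knowledge of the smoothness class and uses exponentially large nets, so it establishes attainability and is not meant for routine computation. Finally, the model has no random effect common to all replicates at one time. Such an effect would add noise that replication does not reduce.

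## 4 Proofs

Put $\kappa=1/(1000Md)$. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\kappa,1-\kappa]$.

Write $\mathrm{TV}$ for total variation distance and $\mathrm{Hel}^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$. We use the following standard facts.

- $\mathrm{TV}\le\mathrm{Hel}$, and $\mathrm{Hel}^2$ is subadditive over independent observations.
- If a smooth family indexed by $[-1,1]$ has Fisher information at most $\mathcal I$, its endpoints satisfy $\mathrm{Hel}^2\le\mathcal I$.
- If two equally likely hypotheses have targets at distance at least $2a$, every estimator errs by at least $a$ with probability at least $(1-\mathrm{TV})/2$.
- The $L^1$ distance between two quantile functions equals that between their distribution functions.

The next lemma builds populations of smooth curves whose conditional laws oscillate rapidly in $x$. It is in the spirit of the invisible densities of tomography (Logan, 1975), which correspond to populations of straight lines.

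**Lemma 4.1.** *Let $\omega$ be a positive integer. Let $u$ be the average of finitely many functions $a(x)\cos(\xi\cdot x+\alpha)$, each satisfying*

$$|a|\le\tfrac12,\qquad \frac{\arccos a}{C_1\omega}\in\mathcal H,\qquad|\xi|\le C_1\omega,\qquad|\alpha|\le\pi .$$

*There are a constant $c_0>0$, depending only on $C_1,\beta,d$, and a law $\Pi_u$ on $\mathcal H$ with*

$$F_u(c_0\cos z\mid x)=1-\frac z\pi-\frac{u(x)\sin\omega z}{\pi\omega},\qquad0\le z\le\pi. \tag{4.1}$$

*For two such functions $u$ and $u'$,*

$$\int_0^1|q_u(\tau\mid x)-q_{u'}(\tau\mid x)|\,d\tau\ge\frac{c_0|u(x)-u'(x)|}{\pi\omega}. \tag{4.2}$$

**Proof.** Choose one of the terms of $u$ uniformly at random, together with independent fair signs $\zeta,\zeta'$. Put

$$\phi(x)=\zeta(\xi\cdot x+\alpha)+\zeta'\arccos a(x).$$

Then $E\sin\phi(x)=0$ and $E\cos\phi(x)=u(x)$. Independently, let $U$ have density $(1+\cos\omega z)/(2\pi)$ on $[-\pi,\pi]$, and define

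$$m(x)=c_0\cos\{U+\phi(x)/\omega\}.$$

The Hölder norm of $\phi/\omega$ is bounded by a constant, so $m\in\mathcal H$ for small $c_0$. Let $\Pi_u$ be the law of $m$.

Since $\omega$ is an integer, the angle $U+\phi(x)/\omega$, taken modulo $2\pi$, has density

$$\frac{1+E\cos\{\omega z-\phi(x)\}}{2\pi}=\frac{1+u(x)\cos\omega z}{2\pi}.$$

Integrating over the complement of $(-z,z)$ gives (4.1). Then (4.2) follows from the substitution $y=c_0\cos z$ and

$$\int_0^\pi|\sin\omega z|\sin z\,dz\ge\int_0^\pi\sin^2(\omega z)\sin z\,dz=1+\frac1{4\omega^2-1}.\qquad\square$$

**Proof of Theorem 2.1(a).** We treat both choices of $B$, since the second is needed later. Let $\nu$ be a constant such that

$$E\big(\|B\{\hat F_t-F(\cdot\mid X_t)\}\|\;\big|\;(X_s)_{s\ge1}\big)\le\nu\qquad\text{for all }t.$$

Among the times $T+1,\dots,2T$, each cube contains the covariate of at most one unmatched time. By stationarity, $n+1$ is unmatched with probability at most $\delta^{-d}/T$, which is at most $\eta/3$ when $\delta<1$. When $\delta=1$, every time is matched.

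Consider the run started at $T+1$, and put $\bar\Phi_t=\int\Phi_t(m)\,\Pi(dm)$. We have $|\lambda_t(f)|\le\|f\|$ and $\lambda_t(\hat Z_t-Z_t)=\|\hat Z_t-Z_t\|$. Hence

$$\|\hat Z_t-\bar\Phi_t\|\le\lambda_t(\hat Z_t-\bar\Phi_t)+2\|Z_t-\bar\Phi_t\|. \tag{4.3}$$

We use the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Take $N$ experts, losses in $[-D,D]$, and learning rate $D^{-1}\sqrt{2\log N/T}$. For every sequence of $T$ loss vectors, the cumulative weighted loss exceeds the cumulative loss of each expert by at most $D\sqrt{2T\log N}$. The statement is deterministic, so the losses may depend on the weights.

Given $m\in\mathcal H$, choose $m_i\in\mathcal N_i$ within $\delta_i$ of $m$. Then $m_0\in E_0$ and $(m_i,m_{i-1})\in E_i$, and the corresponding values of $\Phi_t$ sum to $\Phi_t(m_{i_n})$. Apply the regret bound on each $E_i$ with losses $\lambda_t(\Phi_t(e))$, and add the results. By (2.2) and (2.3),

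$$\frac1T\sum_{t=T+1}^{2T}\lambda_t\{\hat Z_t-\Phi_t(m)\}\le4\delta_{i_n}+\frac C{\sqrt T}\sum_{i=0}^{i_n}\delta_i^{1-d/(2\beta)}\le C\bar\rho_n .$$

For the last inequality, recall that $\delta_0\asymp n^{-1/d}$ and $\delta_{i_n}\asymp n^{-\beta/d}$. The sum is of the order of its first term if $\beta>d/2$, and of its last term if $\beta<d/2$. If $\beta=d/2$, it has at most $C\log(2n)$ terms, each equal to one.

Integrate over $m$ with respect to $\Pi$. Since $E\|Z_t-\bar\Phi_t\|\le2\nu$, inequality (4.3) gives

$$\frac1T\sum_{t=T+1}^{2T}E\|\hat Z_t-\bar\Phi_t\|\le4\nu+C\bar\rho_n .$$

The sequence $(\Phi_t,Z_t)_{t>T}$ is stationary. The error at time $n+1$ of the run started at $n+2-j$ therefore has the same law as the $j$th error in this display. By convexity, $E\|\bar Z-\bar\Phi_{n+1}\|\le4\nu+C\bar\rho_n$.

When $n+1$ is matched,

$$G_B-BF(\cdot\mid X_{n+1})=B\{\hat F_{(n+1)'}-F(\cdot\mid X_{(n+1)'})\}+\bar Z-\bar\Phi_{n+1}.$$

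Consequently,

$$E\big[\|G_B-BF(\cdot\mid X_{n+1})\|\,\mathbb I\{n+1\text{ is matched}\}\big]\le5\nu+C\bar\rho_n . \tag{4.4}$$

For $B=\mathrm{Id}$ we may take $\nu=k^{-1/2}$, because the responses lie in $[-1,1]$ and $\hat F_t(y)$ has conditional variance at most $1/(4k)$. Now (2.5) and Markov's inequality prove (a). $\square$

**Proof of Theorem 2.1(b).** We combine a dimension count with a shift of the prior, the latter as in Ziv and Zakai (1969).

Let $H,J$ be positive integers with $(HJ)^d\ge20Mn$, and put $\omega=\lceil\max(H^\beta,HJ)\rceil$. Write $\chi_d(x)=\prod_{l=1}^d\chi(x_l)$. Let $e(x)$ be the vector with coordinates

$$\chi_d(Hx-i)\cos(2\pi Hj\cdot x),\qquad\chi_d(Hx-i)\sin(2\pi Hj\cdot x),$$

where $i\in\{0,\dots,H-1\}^d$ and $j\in\{1,\dots,J\}^d$. The trigonometric factors are orthogonal on each cell of side $1/H$, and $0\le\chi_d\le1$. Thus every vector $v$ satisfies

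$$\int_{[0,1]^d}\langle v,e(x)\rangle^2dx\le\frac{|v|^2}{2H^d}. \tag{4.5}$$

For $\theta$ in the cube $[-1,1]^{2(HJ)^d}$, define

$$u_\theta(x)=\frac{\langle\theta,e(x)\rangle}{4J^d}.$$

This is the average of $2J^d$ terms $a(x)\cos(\xi\cdot x+\alpha)$, one for each $j$ and each choice of sine or cosine. Each has $|\xi|\le2\pi\sqrt d\,HJ$. Each amplitude $a$ is a sum of the disjointly supported functions $\chi_d(Hx-i)$ with coefficients in $[-\frac12,\frac12]$, so $\arccos a$ has Hölder norm at most $CH^\beta$. Lemma 4.1 therefore applies, with $C_1$ independent of $\theta,H,J$. By (4.1), the law of the data given the covariates depends on $\theta$ only through $u_\theta(X_1),\dots,u_\theta(X_n)$. This holds for every $k\le\infty$.

Let $\mathsf P$ be the orthogonal projection onto the span of $e(X_1),\dots,e(X_n)$, and put $e_*=e(X_{n+1})$. Apply (4.5) to an orthonormal basis of this span. Assumption 2 gives

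$$E|\mathsf Pe_*|^2\le\frac{Mn}{2H^d}\le\frac{J^d}{40}.$$

Also $|e_*|^2=J^d$, except with probability at most $2d\kappa M$. By Markov's inequality, with probability at least $0.9$,

$$|e_*-\mathsf Pe_*|^2\ge J^d/2. \tag{4.6}$$

Fix covariates satisfying (4.6). Let $v$ be the vector of length $1/8$ in the direction of $e_*-\mathsf Pe_*$. Then $u_{\theta+v}(X_t)=u_\theta(X_t)$ for $t\le n$, whereas

$$u_{\theta+v}(X_{n+1})-u_\theta(X_{n+1})=\frac{|e_*-\mathsf Pe_*|}{32J^d}\ge\frac{J^{-d/2}}{46}.$$

Put $z_*=c_0J^{-d/2}/(92\pi\omega)$. For a given forecast, let $\sigma(\theta)$ be the conditional probability under $\Pi_{u_\theta}$ that its loss is below $z_*$. Set $\sigma=0$ outside the cube. If $\theta$ and $\theta+v$ both lie in the cube, they give the same law for the data, and by (4.2) their targets are at least $2z_*$ apart. Hence $\sigma(\theta)+\sigma(\theta+v)\le1$ for all $\theta$.

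Give $\theta$ the density $f(\theta)=\prod_l\cos^2(\pi\theta_l/2)$ on the cube, independently of the covariates. The coordinates of $\nabla\log f(\theta)$ are independent and centred, with variance $\pi^2$. By the Cauchy–Schwarz inequality,

$$\int|f(\theta+v)-f(\theta)|\,d\theta\le\int|\langle v,\nabla f\rangle|\le\pi|v|.$$

It follows that

$$2\int\sigma f=\int\{(\sigma f)(\theta)+(\sigma f)(\theta+v)\}\,d\theta\le\int\max\{f(\theta),f(\theta+v)\}\,d\theta\le1+\frac\pi{16}<\frac65 .$$

Averaged over the prior and the covariates, the loss is therefore at least $z_*$ with probability at least $0.9\times0.4>\eta$. We conclude that

$$\mathcal R(n,k)\ge\frac{c\,J^{-d/2}}{\max(H^\beta,HJ)}.$$

Taking $J=1$ and $H=\lceil(20Mn)^{1/d}\rceil$ gives the first term of $\rho_n$. Taking $H=\lceil(20Mn)^{1/(\beta d)}\rceil$ and $J=\lceil H^{\beta-1}\rceil$ gives the second. $\square$

**Proof of Theorem 2.2.** For $d=1$ we have $\bar\rho_n=\rho_n\asymp n^{-3/2+1/(2\beta)}$, so Theorem 2.1 covers $k=\infty$. Let $k$ be finite, and put $\varepsilon=b^\beta=(nkb)^{-1/2}$.

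*Upper bound.* If $nb\le A$, then $k^{-1/2}\le\sqrt A\,\varepsilon$, and Theorem 2.1(a) suffices. Suppose $nb>A$. Since $s_l^{-1}\le nb\le nk=b^{-(2\beta+1)}$ for $l\le L$, we have

$$h_l/s_l\le b^{1/2}\le1,\qquad nh_L\ge(nb)^\gamma\ge A^\gamma . \tag{4.7}$$

For a fixed $x$, Assumption 3 and Chebyshev's inequality show that the weights at scale $l$ cannot be formed with probability at most $C/(nh_l)$. The sum of these probabilities over $l\le L$ is at most $CA^{-\gamma}$. By Assumption 2, replacing $x$ by $X_{n+1}$ multiplies this bound by at most $M$. Choose $A$ so that the result is at most $\eta/3$.

The function $B\mathbb I_{[0,\infty)}$ is bounded by one and vanishes outside $[-s_L,s_L]$. The conditional variance of $B\hat F_t(y)$ therefore integrates to at most $2s_L/k$, and vanishes for $|y|>2$. By the Cauchy–Schwarz inequality, (4.4) holds with $\nu=\sqrt{8s_L/k}\le4\varepsilon$.

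For the remaining terms of $G$, condition on covariates for which all weights exist, and write $x=X_{n+1}$. Put $\psi_l=\Delta_l\mathbb I_{[0,\infty)}$. Then $|\psi_l^{(j)}|\le Cs_l^{-j}$ for $0\le j\le p$. Moreover $\psi_l$ is constant on each side of $[-2s_l,2s_l]$, and it is zero there when $l\ge1$.

The bias of $\sum_tw_{tl}\Delta_l\hat F_t$ as an estimator of $\Delta_lF(\cdot\mid x)$ is the $\Pi$-average of

$$D_m(y)=\sum_tw_{tl}\,\psi_l\{y-m(X_t)\}-\psi_l\{y-m(x)\}.$$

The weights sum to one, and $|m(X_t)-m(x)|\le h_l\le s_l$ whenever $w_{tl}\ne0$. Hence $D_m(y)=0$ for $|y-m(x)|>3s_l$.

Let $\tilde m$ be the Taylor polynomial of $m$ of degree $r$ at $x$. By (2.4), replacing $m$ by $\tilde m$ changes $D_m(y)$ by at most $Ch_l^\beta/s_l$. The function $x'\mapsto\psi_l\{y-\tilde m(x')\}$ has $p$th derivative bounded by $Cs_l^{-p}$ on $[0,1]$. Polynomial reproduction thus gives $|D_{\tilde m}(y)|\le C(h_l/s_l)^p$. Using (4.7) and $p\ge2\beta$, we obtain

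$$\|D_m\|\le C\{h_l^\beta+s_l(h_l/s_l)^p\}\le C\varepsilon\,\big(s_l^{\beta(1-\gamma)}+s_l\big).$$

The variance of $\psi_l\{y-m(X_t)\}$ under $\Pi$ vanishes for $|y|>2$ and integrates to at most $Cs_l$. By conditional independence and (2.4), the centred part of the estimator has expected norm at most

$$C\sqrt{\frac{s_l}{nkh_l}}=C\varepsilon\,s_l^{\gamma/2}.$$

Both bounds sum over $l$ to at most $C\varepsilon$. Now $B+\sum_{l\le L}\Delta_l=\mathrm{Id}$. On an event of probability at least $1-2\eta/3$, the error $\|G-F(\cdot\mid X_{n+1})\|$ therefore has expectation at most $C(\varepsilon+\rho_n)$. Markov's inequality and (2.5) give the upper bound.

*Lower bound.* Given Theorem 2.1(b), only the term $\varepsilon$ remains, and the argument is classical. Let $K=\lceil1/b\rceil$ and $a=c_1K^{-\beta}$. Let $U$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. For independent fair signs $\theta_i$, let $\Pi_\theta$ be the law, given $\theta$, of

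$$m(x)=\frac U2+a\sum_{i=0}^{K-1}\theta_i\chi(Kx-i).$$

These curves belong to $\mathcal H$ when $c_1$ is small.

Flip the sign of the cell containing $X_{n+1}$. Except with probability $2\kappa M$, this moves every quantile at $X_{n+1}$ by $2a$. Given the covariates, the squared Hellinger distance between the two laws of the data is at most $Cka^2$ times the number of earlier covariates in that cell. By Assumption 2 its expectation is at most $Cnka^2/K\le Cc_1^2$. For small $c_1$ we have $E\,\mathrm{TV}\le1/4$. The loss is then at least $a\asymp\varepsilon$ with average probability at least $1/3$. $\square$

**Proof of Theorem 2.3.** For a small constant $c_1$, choose

$$\begin{aligned}
K&=\max(8,\lceil\sqrt k\rceil),& a&=c_1n^{-1/2}k^{-1/4},&&\text{if }k\le n^2,\\
K&=\lceil64Mn\rceil,& a&=c_1/K,&&\text{if }k>n^2 .
\end{aligned}$$

In both cases $aK\le8c_1$, and $a$ has the order of the asserted bound. Take $c_1$ so small that $aK\le\min\{\kappa,1/(4\|\chi'\|_\infty)\}$.

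For $\theta\in[-1,1]^K$, let $V$ have the distribution function

$$s\mapsto s+2a\sum_{i=0}^{K-1}\theta_i\chi(Ks-i),\qquad0\le s\le1 .$$

Under $\Pi_\theta$, with probability $1/2$ the curve is a constant drawn uniformly from $[0,1]$. Otherwise it is the line $V-x/8$. All these curves belong to $\mathcal H$. For $0\le y\le1-x/8$,

$$F_\theta(y\mid x)=y+\frac x{16}+a\sum_i\theta_i\,\chi\{K(y+x/8)-i\}, \tag{4.8}$$

and the density on this range is at least $3/4$. As a prior, take the $\theta_i$ to be independent fair signs.

Fix $\tau\in[1/4,3/4]$. Let $D=[i^*/K,(i^*+1)/K)$ be the cell containing $\tau+X_{n+1}/16$. Since $K\ge8$, we have $D\subset[1/8,15/16]$. Given $X_1,\dots,X_n$, the variable $\tau+X_{n+1}/16$ has a density bounded by $16M$. This has two consequences.

First, for every real $w$ and every $t\le n$,

$$P(w+X_t/16\in D)\le16M/K . \tag{4.9}$$

Second, $K(\tau+X_{n+1}/16)-i^*$ lies in $[2\kappa,1-2\kappa]$, except with probability at most $64M\kappa=0.064$. On that event, (4.8) and $aK\le\kappa$ give

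$$q_\theta(\tau\mid X_{n+1})=\tau-X_{n+1}/16-a\theta_{i^*}. \tag{4.10}$$

Condition on the covariates and on the other signs. Let $\mathrm{TV}$ be the distance between the laws of $(Q_t^{(\tau)})_{t\le n}$ for $\theta_{i^*}=1$ and $\theta_{i^*}=-1$. We show that $E\,\mathrm{TV}\le1/4$.

Represent $Q_t^{(\tau)}$ as $q_\theta(W_t\mid X_t)$. Here the $W_t$ are independent of each other, of $\theta$ and of the covariates. Each is the $\lceil k\tau\rceil$th smallest of $k$ uniform variables, and $W_t=\tau$ if $k=\infty$.

The coordinate $\theta_{i^*}$ affects $F_\theta(y\mid x)$ only when $y+x/8\in D$. By (4.8), $F_\theta(\cdot\mid x)$ maps that interval increasingly onto $D-x/16$, whatever the value of $\theta$. Thus $Q_t^{(\tau)}$ falls in the affected interval exactly when $W_t+X_t/16\in D$. Otherwise it does not depend on $\theta_{i^*}$.

*Case $k>n^2$.* This coupling and (4.9) give $E\,\mathrm{TV}\le16Mn/K\le1/4$.

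*Case $16\le k\le n^2$.* Let $g$ be the beta density of $W_t$, and put $j=\lceil k\tau\rceil$. The inverse second moments of the beta law give

$$E\Big\{\frac{g'}g(W_t)\Big\}^2=k(k-1)\Big(\frac1{j-2}+\frac1{k-1-j}\Big)\le16k .$$

The density of $Q_t^{(\tau)}$ is $g\{F_\theta(y\mid X_t)\}\,\partial_yF_\theta(y\mid X_t)$. By (4.8), its score with respect to $\theta_{i^*}\in[-1,1]$ is bounded in absolute value by

$$Ca\Big\{\Big|\frac{g'}g(W_t)\Big|+K\Big\}\,\mathbb I\{W_t+X_t/16\in D\}.$$

This bound does not depend on $\theta$. Sum the resulting bounds on the Fisher information over $t$, and apply (4.9). We obtain

$$E\,\mathrm{Hel}^2\le\frac{Cna^2(k+K^2)}K\le Cna^2\sqrt k=Cc_1^2 .$$

*Case $k<16$ and $k\le n^2$.* Here $K=8$, and each single response has Fisher information at most $Ca^2$. Even the full data then satisfy $\mathrm{Hel}^2\le Cna^2\le Cc_1^2$.

In every case, $E\,\mathrm{TV}\le1/4$ once $c_1$ is small. By (4.10) and the two-point bound, every levelwise forecast satisfies, under the prior,

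$$P\{|\hat q(\tau)-q_\theta(\tau\mid X_{n+1})|\ge a\}\ge\tfrac12\big(1-0.064-\tfrac14\big)>\tfrac13 .$$

The prior does not depend on $\tau$. Let $\Lambda\in[0,1]$ be the proportion of levels in $[1/4,3/4]$ at which the error is at least $a$. Then $E\Lambda\ge1/3$, so $P(\Lambda\ge1/6)\ge1/5>\eta$. On this event $\ell(\hat q)\ge a/12$, which proves the lower bound.

Finally, consider the levelwise forecast $Q^{(\tau)}_{(n+1)'}$. On the event that $n+1$ is matched, its expected loss is at most $\delta+k^{-1/2}$. For $k\ge n^2$, Markov's inequality gives $\mathcal R^{\rm lev}(n,k)\le C/n$. $\square$

**Verification of the variance bound in Assumption 3.** Let $X_t$ be a fixed measurable function of $\mathcal F_t=(\dots,\epsilon_{t-1},\epsilon_t)$, where the innovations are iid. Let $g_s(\cdot\mid\mathcal F_0)$ be the conditional density of $X_s$, and suppose $g_1\le M_0$. Obtain $\mathcal F_0^*$ from $\mathcal F_0$ by replacing $\epsilon_0$ with an independent copy. Suppose that

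$$\vartheta_s=\sup_x\big[E\{g_s(x\mid\mathcal F_0)-g_s(x\mid\mathcal F_0^*)\}^2\big]^{1/2}$$

satisfies $\Theta=\sum_{s\ge1}\vartheta_s<\infty$.

Put $\mathcal P_j=E(\cdot\mid\mathcal F_j)-E(\cdot\mid\mathcal F_{j-1})$. The centred count equals $\sum_{s\ge0}\sum_{t\le n}\mathcal P_{t-s}\mathbb I\{X_t\in I\}$. For fixed $s$, the terms of the inner sum are orthogonal. Their $L^2$ norms are at most $(M_0|I|)^{1/2}$ when $s=0$. For $s\ge1$ they are at most $|I|\vartheta_s$, because

$$\mathcal P_0\mathbb I\{X_s\in I\}=\int_IE\{g_s(x\mid\mathcal F_0)-g_s(x\mid\mathcal F_0^*)\mid\mathcal F_0\}\,dx .$$

The variance of the count is therefore at most $n|I|(\sqrt{M_0}+\Theta)^2$. $\square$
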